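\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lift}{lift}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\title{Stability of polymorphisms can be uncomputably slow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A predicate is \emph{stable} if its approximate polymorphisms are close to exact ones, at a rate which does not depend on their arity. Alekseev and Filmus proved that every Boolean predicate is stable, with a rate of tower type, and conjectured that stability holds over every finite alphabet.

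We show that this conjecture has no effective version. We construct a single $3$-ary predicate over finite alphabets which is stable under the uniform distribution, but whose rate is worse than every computable function. The same happens for a promise pair $P \subseteq Q$ of Boolean predicates. We also construct a predicate over three letters which, under a suitable distribution, has no computable rate; we do not know whether this last predicate is stable.

The proof encodes a counter machine in the promise polymorphisms of $\{(a,b,a+b) : a,b \in \{0,1\}\}$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

How rarely must an aggregation rule fail before we can conclude that it is close to a rule which never fails? We study this question in the multi-sorted setting of Filmus~\cite{Fil26b}, in which the inputs satisfy one predicate and the output has to satisfy another. All alphabets in this paper are finite.

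\begin{definition}[Error and distance]
Let $P \subseteq \Sigma_1 \times \cdots \times \Sigma_m$ and $Q \subseteq \Delta_1 \times \cdots \times \Delta_m$ be non-empty, where $P$ has full projections, and let $\mu$ be a distribution on $P$ with full support. We view $\omega \in P^n$ as a matrix with rows $\omega_1,\dots,\omega_n$ and columns $x_1,\dots,x_m$.

For a tuple $f = (f_1,\dots,f_m)$ of functions $f_i\colon \Sigma_i^n \to \Delta_i$, write $f(\omega) = (f_1(x_1),\dots,f_m(x_m))$, and let
\[
 \err(f) = \Pr_{\omega \sim \mu^n}[f(\omega) \notin Q], \qquad
 \dist(f,g) = \Pr_{\omega \sim \mu^n}[f(\omega) \neq g(\omega)].
\]
The tuple $f$ is an $n$-ary \emph{polymorphism} of $(P,Q)$ if $f(\omega) \in Q$ for all $\omega \in P^n$.
\end{definition}

\begin{definition}[Stability]
The \emph{modulus} $\delta(\epsilon)$ of $(P,Q)$ under $\mu$ is the infimum of $\err(f)$, over all $n$ and all $n$-ary tuples $f$ whose distance from every $n$-ary polymorphism exceeds $\epsilon$. (The infimum of the empty set is~$1$.)
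\begin{itemize}
\item The pair is \emph{stable} if $\delta(\epsilon) > 0$ for all $\epsilon > 0$.
\item The modulus is \emph{uncomputably small} if for every computable function $h$ from positive integers to positive integers, $\delta(1/K) < 1/h(K)$ for all large enough $K$.
\end{itemize}
We apply these terms to a single predicate $R$ by taking $P = Q = R$.
\end{definition}

Linearity testing~\cite{BLR93}, the quantitative Arrow theorem~\cite{Kal02,Mos12}, and AND testing and its generalizations~\cite{FLMM20,CFMMS22} all assert that particular predicates are stable. Alekseev and Filmus~\cite{AF25} unified these results by showing that every Boolean predicate is stable, with a bound on $1/\delta(\epsilon)$ of tower type. They conjectured that stability holds over all finite alphabets. They proved this, also for pairs, when each coordinate of $P$ can be changed arbitrarily in some member of $P$.

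This suggests a two-step recipe for quantitative impossibility theorems, which is carried out in~\cite{Fil26a}: use stability to pass to exact polymorphisms, and then show that the exact polymorphisms are trivial. The second step is a finite check. Extending~\cite{Fil25}, Filmus~\cite{Fil26b} showed that when all $|\Sigma_i| \ge 2$, all polymorphisms of $(P,Q)$ are of dictator type or of \emph{box type} (meaning $\im f_1 \times \cdots \times \im f_m \subseteq Q$) as soon as the $2$-ary ones are. For this step, neither larger alphabets nor a second predicate cause any difficulty.

\medskip

We show that either of these two generalizations makes the first step ineffective. The input predicate responsible for this is the addition of two bits:
\[
 P_+ = \{(a,b,a+b) : a,b \in \{0,1\}\} \subseteq \{0,1\} \times \{0,1\} \times \{0,1,2\}.
\]

\begin{theorem} \label{thm:main}
Under the uniform distribution:
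\begin{enumerate}[(a)]
\item There is a predicate $Q$ such that $(P_+,Q)$ is stable and has an uncomputably small modulus.
\item There is a single $3$-ary predicate $R$ which is stable and has an uncomputably small modulus.
\end{enumerate}
\end{theorem}

The predicates are fixed, and only $\epsilon$ varies. Consequently, no argument which produces computable bounds can prove the conjecture of Alekseev and Filmus. This includes arguments which produce bounds of tower or Ackermann type, as regularity lemmas do.

Our second result shows that the effective theorem of~\cite{AF25} survives neither a promise nor a third letter.

\begin{theorem} \label{thm:small}
For some $m$, the following hold:
\begin{enumerate}[(a)]
\item There are $P' \subseteq Q' \subseteq \{0,1\}^m$, with $|P'| = 4$, such that under the uniform distribution, $(P',Q')$ is stable and has an uncomputably small modulus.
\item There are a predicate $R' \subseteq \{0,1,2\}^m$ and a rational distribution with full support on $R'$ under which the modulus of $R'$ is uncomputably small.
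\end{enumerate}
\end{theorem}

We do not know whether $R'$ is stable, and we neither prove nor refute the qualitative conjecture. The stability claims in both theorems come from a general criterion.

\begin{definition}[Complexity one]
A $3$-ary predicate is \emph{pairwise connected} if its projection to any two coordinates is a connected bipartite graph. An $m$-ary predicate $P$ has \emph{complexity one} if for every $i \in [m]$, the other coordinates can be split into two sets $I,I'$ such that $\{(p_i,p|_I,p|_{I'}) : p \in P\}$ is pairwise connected (over the symbols which occur in it).
\end{definition}

\begin{theorem} \label{thm:stable}
If $P$ has complexity one, then $(P,Q)$ is stable for every $Q$ and every full-support $\mu$.
\end{theorem}

Let us explain the idea behind the lower bounds. The Hamming weights of the two halves of a vector determine a point in the plane. The first two functions label the plane with the run of a counter machine. The third function sees $x+y$, and so it can report the displacement between the two points, which allows $Q$ to compare nearby labels. We cut the run at a place which is very far from the origin, and so the error is tiny. One might hope to repair the defect cheaply, since the first two columns are very atypical there. However, when the two points are close to each other, the \emph{third} column looks typical however far they are from the origin. Hence the comparisons cannot be switched off. Any nearby polymorphism has to continue the run up to its halting state, which is forbidden.

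\paragraph{Remark} For rational $\epsilon,\delta_0$, the inequality $\delta(\epsilon) \ge \delta_0$ for the predicate $R$ is a $\Pi_1$ sentence. If ZFC is consistent, then it proves only true sentences of this kind. There must then be a $K$ for which ZFC proves no explicit positive lower bound on $\delta(1/K)$, since otherwise we could compute such bounds by searching for proofs. Yet ZFC does prove that $\delta(1/K) > 0$ for all $K$.

\paragraph{Related work} Stability is an induced removal lemma, whose forbidden patterns are the finitely many tuples outside $Q$. For graphs, a finite forbidden family gives bounds of tower type~\cite{CF12}, while infinite families can give arbitrarily bad bounds~\cite{AS08}. The encoding of computations by local constraints in the plane goes back to the domino problem~\cite{Ber66}. Larrauri~\cite{Lar25} used tilings to show that several properties of \emph{exact} promise polymorphisms are undecidable.

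\Cref{thm:stable} relies on the inverse theorem of Bhangale, Khot, Liu and Minzer~\cite{BKLM24}. The definition of complexity one imitates that of Green and Tao~\cite{GT10}, and the theorem is a product-space analog of the induced arithmetic removal lemma of Fox, Tidor and Zhao~\cite{FTZ19}. Its proof uses ultraproducts as in~\cite{ES12}, and random repair in the spirit of~\cite{AT10}. The treatment of low-degree functions is a limit version of the decomposition of De and Servedio~\cite{DS14}, and their independence from characters is the idea behind the mixed invariance principle of~\cite{BKM25}.

\paragraph{Paper organization} \Cref{sec:prel} contains two short lemmas. We prove the lower bounds in \Cref{sec:machines}, which is elementary. There we also deduce \Cref{thm:main,thm:small}, taking \Cref{thm:stable} for granted. We prove \Cref{thm:stable} in \Cref{sec:boxes}.

\section{Preliminary results} \label{sec:prel}

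We will need two facts:
\begin{itemize}
\item A pair of predicates can be simulated by a single predicate.
\item A small change in a product distribution keeps rare events rare.
\end{itemize}

\begin{lemma} \label{lem:product}
Suppose that $P,Q$ have full projections, and let $R = P \times Q$, viewed as an $m$-ary predicate over the alphabets $\Sigma_i \times \Delta_i$. Under the uniform distributions, the modulus of $R$ is at most that of $(P,Q)$.

If $m = 3$ and $P,Q$ are pairwise connected, then so is $R$.
\end{lemma}
\begin{proof}
Given a tuple $f$ for $(P,Q)$, fix $p \in P$ and define $f'_i(x,y) = (p_i,f_i(x))$ for $x \in \Sigma_i^n$ and $y \in \Delta_i^n$. Then $\err(f') = \err(f)$. Suppose that $g'$ is a polymorphism of $R$ with $\dist(f',g') \le \epsilon$. By averaging, we can fix a matrix in $Q^n$, with columns $y_1,\dots,y_m$, conditioned on which the distance is still at most $\epsilon$. Let $g_i(x)$ be the second component of $g'_i(x,y_i)$. Then $g$ is a polymorphism of $(P,Q)$, and $\dist(f,g) \le \epsilon$.

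For the second claim, consider the projection of $R$ to two coordinates. We can follow any walk of even length in one factor while going back and forth along an edge in the other. Hence all vertices on one side are connected to each other, and each vertex on the other side has a neighbor.
\end{proof}

\begin{lemma} \label{lem:tilt}
Let $\nu = \nu_1 \times \cdots \times \nu_n$ and $\mu = \mu_1 \times \cdots \times \mu_n$ be distributions on the same finite product, where $\mu$ has full support. Let $\chi_j^2 = \sum_a (\nu_j(a)-\mu_j(a))^2/\mu_j(a)$. Then every event $A$ satisfies
\[
 \nu(A)^2 \le \mu(A) \exp\Bigl(\sum_j \chi_j^2\Bigr).
\]
\end{lemma}
\begin{proof}
The density of $\nu$ with respect to $\mu$ has second moment $\prod_j (1+\chi_j^2)$. Now apply Cauchy--Schwarz.
\end{proof}

\section{Reduction from counter machines} \label{sec:machines}

In this section we prove \Cref{thm:main}, assuming \Cref{thm:stable}.

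A \emph{two-counter machine} has a finite set of states, including a start state and a halting state. A configuration is a pair $(q,c)$, where $q$ is a state and $c \in \Z_{\ge 0}^2$. For every non-halting $q$ and every $\sigma \in \{0,1\}^2$, the machine specifies a \emph{move} $(q',e)$, where $e \in \{0,\pm e_1,\pm e_2\}$. If $\sgn c = \sigma$ (coordinatewise), then $(q,c)$ is followed by $(q',c+e)$. A zero counter is never decremented. On input $k$, the machine starts with $c = (k,0)$.

Minsky~\cite{Min61} showed that for every partial computable function $\psi$ there is such a machine which, on input $2^j$, halts with $2^{\psi(j)}$ in a counter whenever $\psi(j)$ is defined. We fix such a machine for the universal function: $\psi(\langle p,t\rangle)$ is the output of program $p$ on input $t$, where $\langle\cdot,\cdot\rangle$ is the Cantor pairing function.

\begin{proposition} \label{pro:machine}
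There are a pairwise connected predicate $Q$ and a constant $C$ with the following property. Suppose that the machine halts on input $k \ge 1$, and that the largest counter value in the run is $\rho > k$. Then there is a tuple $f$ for $(P_+,Q)$ which, under the uniform distribution, satisfies
\[
 \err(f) \le 4\exp(-(\rho-2)^2), \qquad \dist(f,g) > \exp(-Ck^2) \text{ for every polymorphism } g.
\]
\end{proposition}

The point is that the distance depends only on the input, whereas the error depends on the entire run. Throughout this section, $\|\cdot\|$ is the maximum norm on $\R^2$, and $\gamma = 1/100$. For $u \in \R^2$, we round each coordinate to obtain a nearest point $[u] \in \Z^2$ and a nearest point $r(u) \in \gamma\Z^2$, breaking ties by a fixed rule.

\paragraph{\boldmath The predicate $Q$}
A \emph{label} is a triple $\lambda = (\phi,\sigma,S)$, consisting of an offset $\phi \in \gamma\Z^2 \cap [-\frac12,\frac12]^2$, signs $\sigma \in \{-1,0,1\}^2$, and a set $S$ of \emph{non-halting} states. Let $\Lambda$ be the set of labels.

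For labels $\lambda = (\phi,\sigma,S)$ and $\lambda' = (\phi',\sigma',S')$ and for $e \in \Z^2$, write $\lambda' \xrightarrow{e} \lambda$ if the following rules hold:
\begin{enumerate}[(R1)]
\item There is $c \in \Z^2$ such that $\sgn c = \sigma'$ and $\sgn(c+e) = \sigma$.
\item If $e = 0$ then $S = S'$.
\item If $q' \in S'$, $\sigma' \in \{0,1\}^2$, and the move of the machine on $(q',\sigma')$ is $(q,e)$, then $q \in S$.
\end{enumerate}
These rules do not involve the offsets. The offsets serve to recover $e$ from an approximate displacement: we say that $(\lambda,\lambda')$ \emph{fits} $d \in \R^2$ if there is $e \in \Z^2$ such that
\[
 \|d - \phi + \phi' - e\| \le 2\gamma \quad\text{and}\quad \lambda' \xrightarrow{e} \lambda.
\]
Let $D = (\gamma\Z^2 \cap [-2,2]^2) \cup \{\bot\}$, and define $Q \subseteq \Lambda \times \Lambda \times D^2$ by
\[
 (\lambda,\lambda',(z,w)) \in Q \iff z = \bot, \text{ or } w = \bot, \text{ or } (\lambda,\lambda') \text{ fits } z+w.
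\]

The predicate $Q$ contains $(\lambda,\lambda',(\bot,\bot))$ for all $\lambda,\lambda'$. Moreover, every member of $D^2$ occurs in $Q$, since the labels $(d-[d],\sgn[d],\emptyset)$ and $(0,0,\emptyset)$ fit $d$ for every $d \in \gamma\Z^2$. Hence $Q$ is pairwise connected.

Let $\beta = 1/|\Lambda|^2$, fix $L \ge 1$ such that $8\exp(-\gamma^2L^2/2) < \beta/2$, and let
\[
 \epsilon_k = (\beta/2)^2 \exp(-18L^2k^2).
\]
We choose $C$ so that $\exp(-Ck^2) \le \epsilon_k$ for all $k \ge 1$.

\paragraph{\boldmath The tuple $f$}
The arity is $2N$, where $N$ is large enough in terms of $\rho$. Split the coordinates into two blocks of size $N$. For $x \in \{0,1\}^{2N}$, let $|x| \in \Z^2$ list the Hamming weights of the two blocks, and let
\[
 \pos_\theta(x) = \frac{|x| - (\theta N,\theta N)}{L\sqrt N}.
\]
If the bits of $x$ are independent, then by Hoeffding's inequality,
\begin{equation} \label{eq:hoeffding}
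 \Pr\bigl[\|\pos_\theta(x) - \E\pos_\theta(x)\| \ge \eta\bigr] \le 4\exp(-2L^2\eta^2).
\end{equation}
The columns of a matrix in $P_+^{2N}$ have the form $x,y,x+y$. Define
\[
 X = \pos_{1/2}(x), \quad Y = -\pos_{1/2}(y), \quad Z = \pos_{1/4}(x \land y), \quad W = \pos_{3/4}(x \lor y).
\]
Both $x \land y$ and $x \lor y$ are functions of $x+y$, and their sum is $x+y$. Therefore $X - Y = Z + W$.

Let $(q_0,c_0),(q_1,c_1),\dots$ be the run on input $k$, and let $\tau$ be the first time at which $\|c_\tau\| = \rho$. Since $\rho > k$, we have $\tau \ge 1$. For $c \in \Z^2$, let $S_c = \{q_t : t < \tau,\ c_t = c\}$; this is a set of non-halting states. We label the plane by
\[
 F(u) = \bigl(r(u-[u]),\ \sgn[u],\ S_{[u]}\bigr).
\]
Let $\bar r(u) = r(u)$ if $\|u\| \le 2$, and $\bar r(u) = \bot$ otherwise. The tuple $f$ is given by
\[
 f_1(x) = F(X), \qquad f_2(y) = F(Y), \qquad f_3(x+y) = (\bar r(Z),\bar r(W)).
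\]

\begin{lemma} \label{lem:completeness}
$\err(f) \le 4\exp(-(\rho-2)^2)$.
\end{lemma}
\begin{proof}
Suppose that neither component of $f_3(x+y)$ is $\bot$. Their sum $d$ is within $\gamma$ of $X-Y$. The offsets $\phi,\phi'$ of $F(X),F(Y)$ are within $\gamma/2$ of $X-[X]$ and $Y-[Y]$, respectively. Hence $d-\phi+\phi'$ is within $2\gamma$ of $e = [X]-[Y]$.

For this $e$, rule (R1) holds with $c = [Y]$, and (R2) is clear. Rule (R3) can fail only where the run was cut, that is, when $[Y] = c_{\tau-1}$. In that case $\|Y\| \ge \rho-2$, and we apply~\eqref{eq:hoeffding}.
\end{proof}

It remains to show that $f$ is far from all polymorphisms. Suppose, for the sake of contradiction, that $g$ is a polymorphism and $\dist(f,g) \le \epsilon_k$. The argument has two steps:
\begin{itemize}
\item We extract from $g$ two labelings of the square $B = [-3\rho,3\rho]^2$ which obey the rules \emph{everywhere}.
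\item We find a distorted grid on which these labelings contain the entire run.
\end{itemize}

For $u \in B$, let $\nu_u$ be the product distribution on $\{0,1\}^{2N}$ in which the bits of block $b$ have mean $\frac12 + Lu_b/\sqrt N$. Let $G_1(u)$ be a most likely value of $g_1(x)$ for $x \sim \nu_u$, and let $G_2(v)$ be a most likely value of $g_2(y)$ for $y \sim \nu_{-v}$. Denote the offsets of these labels by $\phi_1(u)$ and $\phi_2(v)$.

\begin{lemma} \label{lem:plurality}
Let $u,v \in B$.
\begin{enumerate}[(a)]
\item If $\|u-v\| \le 2$, then there is $e \in \Z^2$ such that
\[
 \|u - v - \phi_1(u) + \phi_2(v) - e\| \le 5\gamma \quad\text{and}\quad G_2(v) \xrightarrow{e} G_1(u).
\]
\item If $\|v\| \le k$, then $G_2(v) = F(v')$ for some $v'$ satisfying $\|v'-v\| \le \gamma/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), sample $x \sim \nu_u$ and $y \sim \nu_{-v}$ independently. Then
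\begin{equation} \label{eq:plurality}
 \Pr[g_1(x) = G_1(u) \text{ and } g_2(y) = G_2(v)] \ge \beta.
\end{equation}

Consider a coordinate $j$ in block $b$, and let $s = Lu_b/\sqrt N$ and $t = Lv_b/\sqrt N$. The sum $x_j+y_j$ equals $0,1,2$ with probabilities
\[
 \frac14 - \frac{s-t}{2} - st, \qquad \frac12 + 2st, \qquad \frac14 + \frac{s-t}{2} - st.
\]
Comparing this to the original distribution $(\frac14,\frac12,\frac14)$ gives $\chi_j^2 = 2(s-t)^2 + 16s^2t^2$. Therefore
\[
 \sum_j \chi_j^2 \le 16L^2 + O(L^4\rho^4/N) \le 18L^2.
\]
Crucially, this bound does not depend on $\rho$. By \Cref{lem:tilt}, $\Pr[g_3(x+y) \neq f_3(x+y)] \le \beta/2$.

The same probabilities show that $\E Z$ and $\E W$ both equal $(u-v)/2 + O(L\rho^2/\sqrt N)$, and so are within $\gamma/2$ of $(u-v)/2$. By~\eqref{eq:hoeffding} and the choice of $L$, the probability that one of $Z,W$ is not within $\gamma$ of $(u-v)/2$ is less than $\beta/2$.

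Hence some outcome satisfies the event in~\eqref{eq:plurality} and avoids both bad events. For this outcome, $g_3(x+y) = (r(Z),r(W))$, and $d = r(Z)+r(W)$ is within $3\gamma$ of $u-v$. Since $g$ is a polymorphism, $(G_1(u),G_2(v))$ fits~$d$. This proves (a).

For (b), compare $\nu_{-v}$ to the uniform distribution. Here $\sum_j \chi_j^2 = 4L^2(v_1^2+v_2^2) \le 8L^2k^2$, and so $\Pr[g_2(y) \neq f_2(y)] \le \beta/2$. Also, $\Pr[\|Y-v\| > \gamma/2] < \beta/2$ and $\Pr[g_2(y) = G_2(v)] \ge \beta$. Thus for some outcome, $G_2(v) = F(Y)$ and $\|Y-v\| \le \gamma/2$.
\end{proof}

Each use of \Cref{lem:plurality} incurs a small geometric error, and we need to prevent these errors from adding up. Say that $v \in B$ is \emph{centered} if $\|\phi_2(v)\| \le 5\gamma$.

\begin{lemma} \label{lem:centered}
Let $v$ be centered.
\begin{enumerate}[(a)]
\item If $u$ is centered and $\|u-v\| \le 2$, then there is $e \in \Z^2$ such that $\|u-v-e\| \le 20\gamma$ and $G_2(v) \xrightarrow{e} G_2(u)$.
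\item If $\|v\| \le 2\rho$ and $e \in \{e_1,e_2\}$, then there is a centered $u$ such that $\|u-v-e\| \le 10\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Offsets have norm at most $\frac12$, and so the only integer vector which can be within $10\gamma$ of an offset is zero.

For (a), apply \Cref{lem:plurality}(a) to the pair $(u,u)$. The resulting integer vector is within $10\gamma$ of $-\phi_1(u)$, and so it is zero. Thus $\|\phi_1(u)\| \le 10\gamma$, and by (R1) and (R2), the labels $G_1(u),G_2(u)$ have the same signs and the same states. Now apply \Cref{lem:plurality}(a) to $(u,v)$.

For (b), let $u' = v+e$. \Cref{lem:plurality}(a), applied to $(u',v)$, shows that $\|\phi_1(u')\| \le 10\gamma$. Let $u = u' - \phi_1(u')$; both $u'$ and $u$ lie in $B$, since $\rho \ge 2$. The same lemma, applied to $(u',u)$, shows that $\phi_2(u)$ is within $5\gamma$ of an integer vector. Hence $u$ is centered.
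\end{proof}

\begin{proof}[Proof of \Cref{pro:machine}]
In view of \Cref{lem:completeness}, it suffices to reach a contradiction from the existence of $g$.

\paragraph{Constructing the grid}
We define centered points $v(i,j)$ for $0 \le i,j \le \rho$. For $i \le k$, let $v(i,0) = (i,0)$, which is centered by \Cref{lem:plurality}(b). For $i > k$, obtain $v(i,0)$ from $v(i-1,0)$ using \Cref{lem:centered}(b) with $e_1$. For $j > 0$, obtain $v(i,j)$ from $v(i,j-1)$ in the same way with $e_2$. The lemma always applies, since $v(i,j)$ is within $10\gamma(i+j) \le \rho/5$ of $(i,j)$.

We claim that $\|v(c+e)-v(c)-e\| \le 20\gamma$ for any two adjacent grid points $c,c+e$. For vertical pairs and for the bottom row, this holds by construction. For the other horizontal pairs we use induction on $j$. If the claim holds in row $j-1$, then $v(i+1,j)-v(i,j)$ is within $40\gamma$ of $e_1$. By \Cref{lem:centered}(a), it is also within $20\gamma$ of an integer vector. Since $60\gamma < 1$, this vector is $e_1$.

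\Cref{lem:centered}(a) now shows that whenever $c,c+e$ are grid points and $e \in \{0,\pm e_1,\pm e_2\}$,
\[
 G_2(v(c)) \xrightarrow{e} G_2(v(c+e)).
\]

\paragraph{Following the run}
By \Cref{lem:plurality}(b), the signs of $G_2(v(0,0))$ are $(0,0)$. By (R1), a step in direction $e_1$ or $e_2$ turns a non-negative sign in that coordinate into~$1$, and preserves the other sign. Hence the signs of $G_2(v(c))$ are $\sgn c$ for all grid points $c$.

By \Cref{lem:plurality}(b) again, the label $G_2(v(c_0))$ contains the state $q_0$. The entire run stays inside the grid. Therefore (R3) shows, by induction, that $G_2(v(c_t))$ contains $q_t$ for all $t$, up to and including the halting time. This is a contradiction, since no label contains the halting state.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Let $\delta$ be the modulus of $(P_+,Q)$, which is a non-decreasing function. Let $h$ be computable. Put $K_t = 2^{2^{3t^2}}$ and $H_t = \max_{K \le K_{t+1}} h(K)$, and let $p$ be a program computing $t \mapsto t^2 + 3 + H_t$.

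Consider the input $k = 2^{\langle p,t\rangle}$. For large $t$ we have $k \le 2^{t^2}$, and so $\exp(-Ck^2) \ge 1/K_t$. The machine halts on this input, and $\rho \ge 2^{t^2+3+H_t} > k$. By \Cref{pro:machine}, all $K \in [K_t,K_{t+1}]$ satisfy
\[
 \delta(1/K) \le \delta(\exp(-Ck^2)) \le 4\exp(-(\rho-2)^2) < 1/H_t \le 1/h(K).
\]
Thus $\delta$ is uncomputably small. By \Cref{lem:product}, so is the modulus of $R = P_+ \times Q$.

Both $P_+$ and $Q$ are pairwise connected, and hence so is $R$. Stability of $(P_+,Q)$ and of $R$ follows from \Cref{thm:stable}.
\end{proof}

\subsection{Small alphabet version} \label{sec:small}

To shrink the alphabets, we use a feature of the construction which was not needed so far: the first component of $f_3$ depends only on $x \land y$, and the second only on $x \lor y$.

\begin{proof}[Proof of \Cref{thm:small}]
In both parts, we convert each tuple $f$ of \Cref{pro:machine} into a tuple whose error is no larger, and whose distance from the polymorphisms is no smaller. The calculation in the proof of \Cref{thm:main} then shows that the modulus is uncomputably small.

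\paragraph{A Boolean pair}
For large enough $\ell$, choose surjections $\pi\colon \{0,1\}^\ell \to \Lambda$ and $\pi'\colon \{0,1\}^\ell \to D$ such that $\pi'(0^\ell) = \pi'(1^\ell) = \bot$. Let $m = 4\ell$, and define
\begin{align*}
 P' &= \{(a^\ell,b^\ell,(a \land b)^\ell,(a \lor b)^\ell) : a,b \in \{0,1\}\}, \\
 Q' &= \{(s_1,s_2,s_3,s_4) : (\pi(s_1),\pi(s_2),(\pi'(s_3),\pi'(s_4))) \in Q\}.
\end{align*}
Every vector whose third part is constant belongs to $Q'$. In particular, $P' \subseteq Q'$.

Encoding the values of $f$ by fixed right inverses of $\pi,\pi'$ gives a tuple $f'$ for $(P',Q')$ with the same error. Conversely, any polymorphism $g'$ of $(P',Q')$ decodes to a polymorphism $g$ of $(P_+,Q)$, since $x \land y$ and $x \lor y$ are functions of $x+y$. Clearly $\dist(f,g) \le \dist(f',g')$.

For stability, merge each group of $\ell$ equal coordinates into a single coordinate with output alphabet $\{0,1\}^\ell$. This does not affect errors or distances, and the input predicate becomes $\{(a,b,a \land b,a \lor b)\}$. We check that it has complexity one. For the first two coordinates, grouping $a \land b$ with $a \lor b$ gives $P_+$. For the third coordinate, grouping $b$ with $a \lor b$ gives
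\[
 \{(a \land b,\ a,\ (b,a \lor b))\} = \{(0,0,00),\ (0,1,01),\ (0,0,11),\ (1,1,11)\},
\]
which is pairwise connected. The fourth coordinate follows by complementing all bits. Thus \Cref{thm:stable} applies.

\paragraph{A predicate over three letters}
Using coordinatewise integer arithmetic, let
\[
 R' = \{p \cdot (1+q) : p \in P',\ q \in Q'\} \subseteq \{0,1,2\}^m.
\]
The distribution is obtained by choosing $p,q$ uniformly and independently. If $s = p \cdot (1+q)$, then the indicator vector $\mathbf 1[s \neq 0]$ equals $p$, and $\mathbf 1[s = 2]$ equals $p \cdot q$. The latter belongs to $Q'$, since either $p$ is the all-one vector, or the third part of $p$ is zero.

Let $f''_i(x) = 1 + f'_i(\mathbf 1[x \neq 0])$. Since $P'$ contains the all-one vector, $\err(f'') \le \err(f')$. Let $g''$ be a polymorphism of $R'$. By averaging, we can fix the matrix of $q$'s, with columns $y_1,\dots,y_m$, without increasing the distance between $f''$ and $g''$. Then
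\[
 g'_i(x) = \mathbf 1\bigl[g''_i(x \cdot (1+y_i)) = 2\bigr]
\]
defines a polymorphism of $(P',Q')$, and $\dist(f',g') \le \dist(f'',g'')$.
\end{proof}

\section{Reduction to boxes} \label{sec:boxes}

In this section we prove \Cref{thm:stable}. By the preceding section, the proof cannot be effective.

Fix $\epsilon > 0$, and let $f^{(t)}$ be a sequence of tuples, of arities $n_t$, whose errors tend to zero. It suffices to show that some $f^{(t)}$ is within distance $\epsilon$ of a polymorphism. The plan is as follows:
\begin{itemize}
\item We pass to a limit, and identify three independent kinds of statistics: single rows, Gaussians, and characters.
\item We show that conditioned on these statistics, the limit tuple is of box type.
\item We compute the statistics for finite $t$, and perturb them at random. After the perturbation, \emph{every} input avoids the null set on which the box property fails.
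\end{itemize}

We use two known results. The first is an inverse theorem. A \emph{product function} is a function $\psi(x) = \prod_j \psi_j(x_j)$ with $|\psi_j| \equiv 1$. Degree refers to the Efron--Stein decomposition.

\begin{theorem}[{\cite[Theorem 1]{BKLM24}}] \label{thm:inverse}
Let $\mu$ be a distribution whose support is a pairwise connected $3$-ary predicate. For every $\eta > 0$ there are $d$ and $\eta' > 0$ such that the following holds for all $n$. If $h_1,h_2,h_3$ are $1$-bounded complex functions and $|\E_{\mu^n}[h_1(x_1)h_2(x_2)h_3(x_3)]| \ge \eta$, then $|\langle h_1, G\psi\rangle| \ge \eta'$ for some product function $\psi$ and some $G$ of degree at most $d$ with $\|G\|_2 \le 1$.
\end{theorem}

For the second result, let $V$ be the space of real mean-zero functions on $(P,\mu)$. The homogeneous functions of degree $d$ on $P^n$ form a sum of copies of $V^{\otimes d}$, one for each set of $d$ rows. Equivalently, such a function $F$ is given by a symmetric tensor $T \in (\R^n \otimes V)^{\otimes d}$ which vanishes whenever two row indices coincide, and $\|F\|_2^2 = d!\,\|T\|^2$. A \emph{flattening} of $T$ is the matrix obtained by splitting its $d$ indices into two non-empty groups. The following combines the invariance principle~\cite{MOO10} with the central limit theorem for Wiener chaos~\cite{NP05,PT05}; see also~\cite{DS14}.

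\begin{theorem} \label{thm:clt}
For $1 \le d \le d_0$, let $F_d^{(t)}$ be a sequence of homogeneous functions of degree $d$ on $P^{n_t}$, whose norms converge. Suppose that their maximal influences tend to zero, and that the Hilbert--Schmidt norm of $AA^{\mathsf T}$ tends to zero for every flattening $A$ of their tensors. Then $\sum_d F_d^{(t)}$ converges in distribution to a centered, possibly degenerate, Gaussian.
\end{theorem}

\paragraph{The limit space}
Fix a non-principal ultrafilter. From now on, limits over $t$ and the phrase ``most $t$'' refer to this ultrafilter. Let $\Omega$ be the ultraproduct of the spaces $(P^{n_t},\mu^{n_t})$, with its Loeb measure (see~\cite{ES12}). A sequence of functions $F^{(t)}$ which is bounded in $L^2$ has an almost everywhere finite limit $F(\omega) = \lim F^{(t)}(\omega^{(t)})$, and $\E F = \lim \E F^{(t)}$.

Let $\mathcal X_i$ be the $\sigma$-algebra generated by limits of uniformly bounded functions of the column $x_i$. Every $1$-bounded $\mathcal X_i$-measurable function is, almost everywhere, the limit of $1$-bounded functions of $x_i$. The limit $f_i$ of $f_i^{(t)}$ is $\mathcal X_i$-measurable, and $(f_1,\dots,f_m) \in Q$ almost surely.

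Each element $j$ of the ultraproduct of the sets $[n_t]$ defines a \emph{row} $\omega_j \in P$, with entries $\omega_{j,1},\dots,\omega_{j,m}$. The rows are independent samples of $\mu$.

\paragraph{Gaussians}
For $d \ge 1$, let $\mathcal H_d$ be the space of $L^2$-bounded sequences of homogeneous functions of degree $d$, and let $H_d \subseteq L^2(\Omega)$ be the space of their limits. By hypercontractivity, all moments of such sequences are bounded, and so expectations of products pass to the limit. In particular, $H_d$ is an ultraproduct of Hilbert spaces, and so is closed.

Let $\pi_i\colon V \to V$ be conditional expectation given the $i$th coordinate. Conditional expectation given the column $x_i$ acts on each copy of $V^{\otimes d}$ as $\pi_i^{\otimes d}$. It defines an operator $\Pi_i$ on $\mathcal H_d$, and an orthogonal projection $\Pi_i$ on $H_d$. Both spaces are thus modules over the \emph{finite-dimensional} unital algebra $\mathcal A_d$ generated by $\pi_1^{\otimes d},\dots,\pi_m^{\otimes d}$.

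Let $K_1$ consist of the members of $H_1$ which are orthogonal to all functions of a single row. For $d \ge 2$, let $K_d$ consist of the members of $H_d$ which are orthogonal to all products $GG'$, where $G \in H_a$, $G' \in H_{d-a}$, and $0 < a < d$.

\begin{lemma} \label{lem:gaussian}
The spaces $K_d$ have the following properties:
\begin{enumerate}[(a)]
\item Each $K_d$ is invariant under $\Pi_1,\dots,\Pi_m$.
\item The members of the spaces $K_d$ are jointly Gaussian, and independent of the rows.
\item Every member of $\Pi_iH_d$ is measurable with respect to the entries $\omega_{j,i}$ and the members of $\Pi_iK_1,\dots,\Pi_iK_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
A member of $H_1$ belongs to $K_1$ iff its maximal influence tends to zero. Now let $d \ge 2$. If $F,G,G'$ have tensors $T,U,U'$, then $\langle F,GG'\rangle = d!\,\langle T,U \otimes U'\rangle$. For arbitrary tensors $U,U'$, symmetrizing them and deleting their entries with repeated rows preserves the right-hand side, and does not increase their norms. Hence $F \in K_d$ iff the operator norms of all flattenings of $T$ tend to zero. Both conditions are preserved by $\Pi_i$, which proves (a).

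The operator norm of a flattening $A$ controls $\|AA^{\mathsf T}\|_{\mathrm{HS}} \le \|A\|_{\mathrm{op}}\|T\|$. For the flattening which splits off one index, every influence is $O(\|A\|_{\mathrm{op}}^2)$. Applying \Cref{thm:clt} along a suitable subsequence, we see that every finite sum of members of the spaces $K_d$ is Gaussian. Since the influences tend to zero, averaging over finitely many rows does not change the limit function. This proves (b).

We prove (c) by induction on $d$. It suffices to consider $\Pi_iF$, where $F$ lies in the orthogonal complement of $K_d$ in $H_d$. When $d = 1$, this complement is the closed span of the mean-zero functions of single rows, which $\Pi_i$ maps to functions of the entries $\omega_{j,i}$. When $d \ge 2$, it is the closed span of the degree $d$ parts $(GG')^{=d}$. The tensor description shows that $\Pi_i(GG')^{=d} = (\Pi_iG \cdot \Pi_iG')^{=d}$. This differs from $\Pi_iG \cdot \Pi_iG'$ by a constant and by members of $\Pi_iH_{d'}$ with $d' < d$, and so the induction hypothesis applies.
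\end{proof}

\paragraph{Characters}
Let $\T$ be the ultraproduct of the groups $(\R/\Z)^{n_t}$. Let $\T_0$ be the subgroup of all $\theta$ such that $\lim \sum_j |\theta_j^{(t)}|^2 < \infty$, where $|\cdot|$ is the distance to the nearest integer. Taking representatives in $[-\frac12,\frac12]$ shows that $\T_0$ is divisible. Hence $\T = \T_0 \oplus \T_1$ for some subgroup $\T_1$.

Fix $p^* \in P$, let $P^* = P \setminus \{p^*\}$, and write $\mathrm e(z) = \exp(2\pi\sqrt{-1}\,z)$. For $\theta \in \T$, $p \in P^*$, and $a \in \Sigma_i \setminus \{p^*_i\}$, define
\[
 \chi_{\theta,p}(\omega) = \lim \mathrm e\Bigl(\sum_{j\colon \omega_j^{(t)} = p} \theta_j^{(t)}\Bigr), \qquad
 \chi_{\theta,i,a} = \prod_{p\colon p_i = a} \chi_{\theta,p}.
\]
The function $\chi_{\theta,i,a}$ depends only on $x_i$. Let $\mathcal Z_i \subseteq \mathcal X_i$ be generated by the entries $\omega_{j,i}$, the members of the spaces $\Pi_iK_d$, and the functions $\chi_{\theta,i,a}$ with $\theta \in \T_1$.

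\begin{lemma} \label{lem:characters}
If $\theta_p \in \T_1$ for $p \in P^*$ are not all zero, then $\psi = \prod_p \chi_{\theta_p,p}$ is orthogonal to every square-integrable function of the rows and of the members of the spaces $K_d$.
\end{lemma}
\begin{proof}
The function $\psi$ is the limit of product functions $\prod_j \psi_j(\omega_j)$, where $\psi_j(p^*) = 1$ and $\psi_j(p) = \mathrm e(\theta_{p,j}^{(t)})$. We have $\Var\psi_j \ge \mu(p)\mu(p^*)|1-\psi_j(p)|^2$. Since some $\theta_p$ is not in $\T_0$, it follows that $\sum_j \Var\psi_j \to \infty$.

The squared norm of the degree $d$ part of $\prod_j\psi_j$ is the probability that a sum of independent Bernoulli variables, with means $\Var\psi_j$, equals $d$. This tends to zero for every fixed $d$. Hence $\psi$ is orthogonal to all polynomials in members of the spaces $H_d$. By \Cref{lem:gaussian}(b), these include a dense set of functions of the rows and the Gaussians.
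\end{proof}

\begin{lemma} \label{lem:characteristic}
If $h_i$ is bounded and $\mathcal X_i$-measurable for each $i$, then $\E\prod_i h_i = \E\prod_i \E[h_i \mid \mathcal Z_i]$.
\end{lemma}
\begin{proof}
Replacing one function at a time, it suffices to show that $\E\prod_l h_l = 0$ whenever $\E[h_i \mid \mathcal Z_i] = 0$ for some $i$. Suppose otherwise. Write each $h_l$ as a limit of bounded functions of $x_l$, group the coordinates other than $i$ as in the definition of complexity one, and apply \Cref{thm:inverse} for most $t$. In the limit, $\langle h_i,G\psi\rangle \neq 0$, where $G$ is a complex linear combination of a constant and of members of the spaces $\Pi_iH_d$, and $\psi$ is a limit of product functions of $x_i$.

Up to a constant factor, $\psi$ is a product of functions $\chi_{\theta,i,a}$, and we can assume that each $\theta$ lies in $\T_0$ or in $\T_1$. If $\theta \in \T_0$, then $\chi_{\theta,i,a}$ is a constant multiple of $\mathrm e(F)$ for some $F \in \Pi_iH_1$. \Cref{lem:gaussian}(c) now shows that $G\psi$ is $\mathcal Z_i$-measurable, which is a contradiction.
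\end{proof}

\paragraph{The boxes}
For $\alpha \in \Delta_i$, let $w_{i,\alpha} = \Pr[f_i = \alpha \mid \mathcal Z_i]$. These functions depend on only countably many of the generators of the $\sigma$-algebras $\mathcal Z_i$. We choose the following data so as to cover these generators:
\begin{itemize}
\item A countable set $J$ of rows, listed in some order.
\item A countable subgroup $\Gamma \subseteq \T_1$. Its dual $\widehat\Gamma$ is a compact metrizable group.
\item Pairwise orthogonal finite-dimensional spaces $E_1,E_2,\dots$, each contained in some $K_d$ and invariant under all $\Pi_i$, whose closed span contains the relevant Gaussians.
\end{itemize}
The last choice is possible since $\mathcal A_d$ is finite-dimensional, and the orthogonal complement of an invariant subspace is invariant. A generator from $\Pi_iK_d$ then lies in the closed span of the spaces $\Pi_iE_s$. Define
\[
 M = P^J \times \prod_s E_s \times \widehat\Gamma^{P^*},
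\]
with the product topology. Let $\lambda$ be the product of $\mu^J$, the standard Gaussian measures, and Haar measure.

We define $Y\colon \Omega \to M$ by listing the rows $\omega_j$ for $j \in J$; the vectors $\zeta_s \in E_s$ given by $\langle\zeta_s,F\rangle = F(\omega)$ for $F \in E_s$; and the characters $\kappa_p\colon \theta \mapsto \chi_{\theta,p}(\omega)$. By \Cref{lem:gaussian}(b) and \Cref{lem:characters}, the distribution of $Y$ is $\lambda$.

The \emph{$i$th view} of a point $y = (\omega,\zeta,\kappa) \in M$ consists of the entries $\omega_{j,i}$, the vectors $\Pi_i\zeta_s$, and the products $\prod_{p\colon p_i = a}\kappa_p$ for $a \neq p^*_i$. Almost surely, $w_{i,\alpha}$ is a non-negative Borel function of the $i$th view of $Y$, and we can assume that these functions sum to $1$ over $\alpha$ everywhere. Let $A_i(y)$ be the set of $\alpha$ for which the function is positive. Then $A_i(y)$ is non-empty, and it depends only on the $i$th view of $y$. By the definition of conditional probability,
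\begin{equation} \label{eq:member}
 f_i \in A_i(Y) \quad\text{almost surely.}
\end{equation}
If $(\alpha_1,\dots,\alpha_m) \notin Q$, then \Cref{lem:characteristic} gives $\E\prod_i w_{i,\alpha_i} = \Pr[f_i = \alpha_i \text{ for all } i] = 0$. This is the box property:
\begin{equation} \label{eq:box}
 A_1(y) \times \cdots \times A_m(y) \subseteq Q \quad\text{for $\lambda$-almost every } y.
\end{equation}

We now return to finite arity. It is essential that the first property in the following lemma holds on all inputs, including atypical ones.

\begin{lemma} \label{lem:finite}
There are maps $Y^{(t)}\colon P^{n_t} \to M$ such that:
\begin{enumerate}[(a)]
\item The $i$th view of $Y^{(t)}(\omega)$ depends only on the column $x_i$.
\item $\lim Y^{(t)}(\omega^{(t)}) = Y(\omega)$ for almost every $\omega \in \Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the rows, fix a representing sequence $j^{(t)}$ for each $j \in J$, and use row $j^{(t)}$ of the input.

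For the Gaussians, note that $\mathcal A_d$ is closed under adjoints, and so it is semisimple. Hence the surjection $\mathcal H_d \to H_d$ of $\mathcal A_d$-modules has a linear right inverse, $\lift$, which commutes with all $\Pi_i$. Define $\zeta_s$ by $\langle\zeta_s,F\rangle = (\lift F)^{(t)}(\omega)$ for $F \in E_s$. If $F \in \Pi_iE_s$ then $\lift F = \Pi_i\lift F$, and so $\Pi_i\zeta_s$ depends only on~$x_i$.

For the characters, enumerate $\Gamma$, and fix a representing sequence $\theta^{(t)}$ for each $\theta \in \Gamma$. The first $k$ elements generate a finitely presented abelian group. Hence for most $t$, the assignment $\theta \mapsto \theta^{(t)}$ on these $k$ elements extends to a homomorphism on that group. Since $(\R/\Z)^{n_t}$ is divisible, it extends further to a homomorphism $\iota_t\colon \Gamma \to (\R/\Z)^{n_t}$. For each $t$, we use the largest $k \le t$ for which this is possible. Then every $\theta \in \Gamma$ satisfies $\iota_t(\theta) = \theta^{(t)}$ for most $t$. Define $\kappa_p(\theta) = \mathrm e(\sum_{j\colon \omega_j = p}\iota_t(\theta)_j)$. The product of $\kappa_p$ over all $p$ with $p_i = a$ depends only on $x_i$.
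\end{proof}

\begin{proof}[Proof of \Cref{thm:stable}]
We perturb the statistics, and then round $f^{(t)}$ into the resulting boxes.

\paragraph{The perturbation}
Let $U_1 \supseteq U_2 \supseteq \cdots$ be a base of open neighborhoods of the identity in $\widehat\Gamma$. For $r \ge 1$, define a random map $\mathcal T\colon M \to M$ as follows. All random choices are independent, and the same choices are used for all points of $M$.
\begin{itemize}
\item Keep the first $r$ rows, and replace the others with samples of $\mu$.
\item Sample a standard Gaussian $\xi_s \in E_s$ for each $s$. Replace $\zeta_s$ with $\sqrt{1-1/r}\,\zeta_s + \sqrt{1/r}\,\xi_s$ if $s \le r$, and with $\xi_s$ otherwise.
\item Multiply each $\kappa_p$ by a sample of Haar measure conditioned on $U_r$.
\end{itemize}
Let $N_rb(y) = \E\, b(\mathcal Ty)$. We record three properties:
\begin{enumerate}[(i)]
\item For every outcome of $\mathcal T$, the $i$th view of $\mathcal Ty$ depends only on the $i$th view of $y$.

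This is immediate from the definition.

\item For \emph{every} $y$, the distribution of $\mathcal Ty$ is absolutely continuous with respect to $\lambda$. Moreover, $N_rb$ is continuous for every bounded Borel function $b$.

Indeed, the density of $\mathcal Ty$ is a finite product of normalized indicators of rows, Gaussian kernels, and normalized translates of the indicator of $U_r$. Each factor varies continuously in $L^1$ as a function of $y$.

\item $\|N_rb - b\|_{L^1(\lambda)} \to 0$ as $r \to \infty$, for every bounded Borel function $b$.

Indeed, this holds for bounded continuous $b$, since $\mathcal Ty \to y$ in probability. Such functions are dense in $L^1(\lambda)$. Finally, $N_r$ is a contraction on $L^1(\lambda)$, since $\mathcal Ty \sim \lambda$ when $y \sim \lambda$.
\end{enumerate}

\paragraph{The rounding}
Fix $t$ and an outcome of $\mathcal T$. By \Cref{lem:finite}(a) and property (i), the set $A_i(\mathcal TY^{(t)}(\omega))$ depends only on $x_i$. Let $g_i(x_i) = f_i^{(t)}(x_i)$ if this value belongs to the set, and otherwise let $g_i(x_i)$ be the first member of the set, in some fixed order.

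There are only finitely many inputs $\omega \in P^{n_t}$. By property (ii), with probability $1$ none of the points $\mathcal TY^{(t)}(\omega)$ falls in the exceptional set of~\eqref{eq:box}. Hence with probability $1$, the tuple $g$ is a polymorphism.

It remains to bound the distance. Let $b_{i,\alpha}(y)$ be the indicator of $\alpha \notin A_i(y)$. Then
\[
 \E_{\mathcal T}\dist(f^{(t)},g) \le \sum_{i,\alpha}\E\bigl[\mathbf 1[f_i^{(t)} = \alpha]\cdot N_rb_{i,\alpha}(Y^{(t)})\bigr].
\]
The functions $N_rb_{i,\alpha}$ are continuous. By \Cref{lem:finite}(b), the limit of the right-hand side over $t$ is
\[
 \sum_{i,\alpha}\E\bigl[\mathbf 1[f_i = \alpha]\cdot N_rb_{i,\alpha}(Y)\bigr] \le \sum_{i,\alpha}\|N_rb_{i,\alpha} - b_{i,\alpha}\|_{L^1(\lambda)},
\]
where the inequality holds since $\mathbf 1[f_i = \alpha]\cdot b_{i,\alpha}(Y) = 0$ almost surely, by~\eqref{eq:member}. By property (iii), this bound is less than $\epsilon$ when $r$ is large. For such an $r$ and most $t$, some outcome of $\mathcal T$ gives a polymorphism within distance $\epsilon$ of $f^{(t)}$.
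\end{proof}

\end{document}
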